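# Stabbing Translates of a Rectangle with Few Lines: Ratio 7/4 and Unique-Games Hardness 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

In the congruent rectangle stabbing problem we are given a grid and a set of translates of one axis-parallel rectangle (unit squares, after scaling). The task is to select as few grid lines as possible so that every rectangle is intersected. We show that an LP-rounding algorithm called *SWEEP* is a $\frac74$-approximation algorithm; the earlier bounds were above 1.93. The worst-case ratio of *SWEEP* against the LP equals the integrality gap $\gamma$, and $\gamma\ge\frac53$. By the Unique Games theorem and a transfer theorem of Elbassioni, Gajjala and Ray, every constant ratio below $\gamma$ is NP-hard to achieve. For horizontal segments of equal length, the algorithm *STAB* of Kovaleva and Spieksma is best possible in the same sense, with a ratio between $\frac{36}{25}$ and 1.549. All results are for unit weights and unit demands. The exact values of the two ratios remain open.

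# 1 Introduction.

An instance of the *congruent rectangle stabbing problem* (CRSP) consists of a grid of columns and rows in $\mathbb R^2$, and of closed axis-parallel rectangles that are translates of one another. Each rectangle meets at least one column and at least one row. We look for a smallest set of columns and rows that stabs, that is, intersects, every rectangle. If each rectangle meets exactly one row, we speak of the *congruent interval stabbing problem* (CISP).

**Motivation.** Our algorithmic results apply to the following two problems.

- *Stabbing copies of a figure.* Given translates of a compact connected set in the plane, stab them with few lines of two prescribed directions. Take these directions as axes, replace each copy by its bounding rectangle, and draw a grid line through every side. This gives an instance of CRSP.
- *Covering with windows of fixed length.* Consider $\min\{\mathbf 1x \mid (B|C)x\ge\mathbf 1,\ x\in\mathbb Z_+^l\}$, where each row of $B$ has one block of $K$ consecutive ones and each row of $C$ has one block of $K'$ consecutive ones. This is CRSP on an evenly spaced grid.

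**Literature.** Hassin and Megiddo [5] gave a 2-approximation algorithm for stabbing translates of a figure. They also obtained the ratio $2-\frac1K$ for horizontal segments of length $K$ with integral endpoints. Gaur et al. [4] obtained the ratio 2 for arbitrary rectangles. Kovaleva and Spieksma [6] showed that this equals the integrality gap of the natural formulation. For arbitrary horizontal segments they gave the $\frac e{e-1}$-approximation algorithm *STAB*, again with a matching gap. Elbassioni, Gajjala and Ray [2] proved that improving on either constant is NP-hard. Their proof uses the framework of Kumar et al. [7] and the Unique Games theorem [8].

All these lower bounds use objects of many different sizes. For unit squares, with all axis-parallel lines allowed, Elbassioni and Ray [3] proved the ratio $\frac{119}{60}\approx1.983$ and outlined a refinement to about 1.933. Ajwani et al. [1] searched by computer for unit square instances with a large gap.

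**Our results.** We describe an algorithm *SWEEP* that tries every threshold on the LP solution and keeps the best outcome. This idea comes from *STAB* [6]. As in [3], the analysis leads to the integral of a packing number over all thresholds. In [3] this integral is bounded by solving linear programs on short windows. Our main contribution is a direct combinatorial bound on the whole line (Lemma 3.2).

In summary:

- *SWEEP* is a $\frac74$-approximation algorithm for CRSP (Subsection 3.1).
- *SWEEP* attains the integrality gap of CRSP. This gap is at least $\frac53$, and any smaller constant ratio is NP-hard to achieve (Subsection 3.2).
- *STAB* attains the integrality gap of CISP. This gap lies between $\frac{36}{25}$ and 1.549, and any smaller constant ratio is NP-hard to achieve (Section 4).

The passage from gaps to hardness is that of [2], so the hardness statements rest on the recent preprints [2] and [8]. The algorithms and the gaps do not. We thus identify a best possible polynomial-time algorithm for CRSP, unless P = NP, but we determine its ratio only to within 5%.

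# 2 Preliminaries.

We write $[a:b]=\{a,\dots,b\}$ and $x(I)=\sum_{c\in I}x_c$. The grid has columns $[1:t]$ and rows $[1:m]$, numbered in geometric order. Rectangle $i\in[1:n]$ meets an interval $C_i$ of columns and an interval $R_i$ of rows. The natural formulation is

$$\text{Minimize}\quad \sum_{c=1}^t y_c+\sum_{r=1}^m z_r \tag{1}$$

$$\text{subject to}\quad y(C_i)+z(R_i)\ge1\qquad\forall i\in[1:n] \tag{2}$$

$$y_c,z_r\in\mathbb Z_+\qquad\forall c,r. \tag{3}$$

For an instance $\mathcal I$, let $OPT(\mathcal I)$ be the optimum of (1)–(3), and let $LP(\mathcal I)$ be the optimum of its LP-relaxation. The *integrality gaps* $\gamma$ and $\gamma'$ are the suprema of $OPT/LP$ over CRSP and CISP, respectively.

Call a family of nonempty intervals of integers *proper* if no member contains points on both sides of another member. Equivalently, any two members $I,J$ satisfy

$$\min J<\min I\ \Rightarrow\ \max J\le\max I,\qquad \max I<\max J\ \Rightarrow\ \min I\le\min J. \tag{4}$$

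In a proper family, no member meets three pairwise disjoint members. An instance of (1)–(3) is *proper* if both $\{C_i\}$ and $\{R_i\}$ are proper.

An instance is *standard* if it consists of equal squares, or of equally long horizontal segments, with integral corners, and its grid consists of all integral lines in a bounding square. In a standard instance, moving a line to a nearest integral coordinate loses no rectangle. Hence it makes no difference whether lines outside the grid are allowed.

**Lemma 2.1.** *Every instance of CRSP is proper. Conversely, for every proper instance there is a standard instance of squares with the same values $OPT$ and $LP$. If every $R_i$ is a single row, there is also such an instance of segments.*

**Proof.** A rectangle meeting columns on both sides of $C_i$ is wider than rectangle $i$, and similarly for rows. This gives the first statement.

Pairwise intersecting intervals have a common point. So a set of rectangles can be stabbed by one column exactly when it is a clique in the intersection graph of the $C_i$, and similarly for rows. Since all weights are one, $OPT$ and $LP$ depend only on these two graphs.

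For a proper instance, both are interval graphs without an induced $K_{1,3}$. By Roberts' theorem [9], every such graph is the intersection graph of closed intervals of length one. The endpoints can be taken rational, and then scaled to integers. Applying this to both axes gives squares, and applying it only to the horizontal axis gives segments. □

We also use a classical fact. The least number of points hitting a family of intervals equals the largest number of pairwise disjoint members, and a left-to-right greedy algorithm finds such points.

The next lemma is derived from [2] in the appendix.

**Lemma 2.2.** *Let $\mathcal I$ be a standard instance with $OPT(\mathcal I)>LP(\mathcal I)$, and let $\varepsilon>0$. Approximating the optimum within $OPT(\mathcal I)/LP(\mathcal I)-\varepsilon$ is NP-hard on standard instances that consist of translates of the rectangles of $\mathcal I$.*

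# 3 The Algorithm *SWEEP*.

Subsection 3.1 proves the ratio $\frac74$. Subsection 3.2 compares the algorithm with the integrality gap and with all other polynomial-time algorithms.

## 3.1 An approximation result.

The algorithm is given in Figure 1. It solves one linear program and $2(n+1)$ interval hitting problems.

> 1. solve the LP-relaxation of (1)–(3), and obtain $(y^{\rm lp},z^{\rm lp})$;
> 2. reindex the rectangles so that $y^{\rm lp}(C_1)\ge\dots\ge y^{\rm lp}(C_n)$;
> 3. for $j=0$ to $n$: stab rectangles $1,\dots,j$ with a smallest set of columns, and rectangles $j+1,\dots,n$ with a smallest set of rows;
> 4. return the best of these $n+1$ solutions.

Figure 1: Algorithm *SWEEP*.

**Theorem 3.1.** *For every proper instance $\mathcal I$, SWEEP returns a solution of value at most $\frac74LP(\mathcal I)$. In particular, it is a $\frac74$-approximation algorithm for CRSP.*

The theorem rests on the following lemma.

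**Lemma 3.2.** *Let $\mathcal F$ be a proper family of intervals in $[1:t]$, and let the points carry masses $x_c\ge0$ with sum $M$. Let $\nu(\tau)$ be the largest number of pairwise disjoint members of $\mathcal F$ of mass at least $\tau$. Then*

$$\int_0^\infty\nu(\tau)\,d\tau\le\tfrac74M.$$

**Proof of Theorem 3.1.** Let $\nu_y$ be the function of Lemma 3.2 for the $C_i$ with masses $y^{\rm lp}$. Define $\nu_z$ likewise for the $R_i$ with masses $z^{\rm lp}$.

For $\tau\in(0,1)$, let $j$ be the number of rectangles with $y^{\rm lp}(C_i)\ge\tau$. By (2), all other rectangles have $z^{\rm lp}(R_i)>1-\tau$. So iteration $j$ uses at most $\nu_y(\tau)+\nu_z(1-\tau)$ lines. By Lemma 3.2, the average of this bound over $\tau$ is at most $\frac74LP(\mathcal I)$. □

**Proof of Lemma 3.2.** We assign nonnegative weights to certain members of $\mathcal F$. We show that their weighted mass is at least the integral (Claim 4), and that the total weight covering any point is at most $\frac74$ (Claim 5). Together, these two statements prove the lemma. Statements involving left and right will also be used in mirrored form.

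*Cells.* Repeatedly pick a member of largest mass among those disjoint from all members picked so far, until none is left. We call the picked members *cells*, and cells that are consecutive on the line *neighbours*. A cell is *heavy at $\tau$* if its mass is at least $\tau$. Every member meets a cell of at least its own mass, namely the first picked cell that it meets.

*Chains.* For each $\tau>0$, fix a family $\mathcal D_\tau$ of $\nu(\tau)$ disjoint members of mass at least $\tau$. Let this choice depend only on which members have mass at least $\tau$. Let $T$ be the set of positive masses of members. Then $\mathcal D_\tau$ and the set of heavy cells are constant on each interval $(\tau',\tau'']$ between consecutive elements of $T\cup\{0\}$.

Form the bipartite intersection graph between $\mathcal D_\tau$ and the cells that are heavy at $\tau$. All degrees are at most two, and no member of $\mathcal D_\tau$ is isolated. So in each component, the members of $\mathcal D_\tau$ outnumber the cells by at most one. A component in which they do outnumber the cells is a *chain at $\tau$*. Hence

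$$\nu(\tau)\le\#\{\text{cells heavy at }\tau\}+\#\{\text{chains at }\tau\}. \tag{5}$$

A chain is a path with both ends in $\mathcal D_\tau$, and it contains at least one cell. Each of its cells $A$ meets exactly two members of $\mathcal D_\tau$, the *left piece* and the *right piece* of $A$. Only the left piece can contain points to the left of $A$, and only the right piece can contain points to its right.

*Claim 1.* Let $A$ be a cell of a chain at $\tau$, with left piece $G$ and right piece $G'$. Suppose that the left neighbour $B$ of $A$ is heavy at $\tau$ and is not in this chain. Then $G$ misses $B$, and every member $F$ that meets $B$ satisfies $\max F\le\max G<\min G'$.

Indeed, if $G$ met $B$, then $B$ would be in the chain. So $\min F\le\max B<\min G$, and (4) gives $\max F\le\max G$.

*Marking.* Go through $\tau\in T$ in decreasing order. In each chain at $\tau$ that contains no marked cell yet, mark one cell $A$. Give it the *level* $\lambda(A)=\tau$, and call its two pieces at this moment its *arms*.

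For any $\tau>0$, a cell $A$ is *active at $\tau$* if it is marked and $\lambda(A)\ge\tau$. Active cells are heavy, and every chain contains an active cell. A cell is *alone at $\tau$* if it is the only active cell of a chain at $\tau$. Thus a marked cell is alone at its own level. If $A$ is alone, then every other active cell is heavy and outside the chain of $A$, so it meets no piece of $A$.

If an arm of $A$ meets a neighbour $B$, we draw an *arc* $A\to B$, and we call that arm the *arm of the arc*. In this situation $B$ is not active at $\lambda(A)$. So either $B$ is never marked, or $\lambda(B)<\lambda(A)$. In particular, there are no opposite arcs. We call a cell *pinched* if two arcs enter it and their arms intersect.

*Claim 2.* A pinched cell $B$ is never marked, and $x(B)$ is smaller than the levels of both its neighbours.

Let $A$ and $A'$ be the left and right neighbours of $B$. Let $F$ and $F'$ be the arms of their arcs into $B$.

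Suppose that $B$ is marked. At $\lambda(B)$, the cell $B$ is alone and both neighbours are active. Let $G$ be the left arm of $B$. Claim 1 and its mirror image give $\max F\le\max G<\min F'$, contradicting $F\cap F'\ne\emptyset$.

For the second statement, assume by symmetry that $\lambda(A)\ge\lambda(A')=\tau$, and suppose that $x(B)\ge\tau$. Then $B$ belongs to the chain of $A'$ at $\tau$, and $F'$ is its right piece. The cell $A$ is active while $A'$ is alone, so $A$ is outside this chain. Claim 1, applied to $B$, again gives $\max F<\min F'$. This proves Claim 2.

We extend the levels to unmarked cells. Put $\lambda(B)=x(B)$ if $B$ is pinched, and $\lambda(B)=0$ otherwise. Unmarked cells still do not count as active. By Claim 2,

$$\lambda(B)<\lambda(A)\quad\text{for every arc }A\to B. \tag{6}$$

*Claim 3.* Let $A\to B$ be an arc with arm $F$, where $B$ is the right neighbour of $A$. Suppose that $A$ is alone at some $\tau\le\lambda(B)$, with left piece $G$ and right piece $G'$.

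- (a) If $B$ is marked, then $G'$ misses $B$.
- (b) If $B$ is pinched, and $F'$ is the arm of the other arc into $B$, then $\max G'<\min F'$.
- (c) $G$ is disjoint from $F$.

Statement (a) holds because $B$ is active at $\tau$.

For (b), note that $F'$ contains points to the right of $B$, and therefore none to the left of $B$. This settles the case in which $G'$ misses $B$. Otherwise $B$, which is heavy at $\tau$, lies in the chain of $A$ and has left piece $G'$. By (6), the right neighbour of $B$ is active at $\tau$, so it is outside this chain. Now the mirror image of Claim 1, applied to $B$, gives (b).

For (c), note that $\lambda(B)>0$, so $B$ is marked or pinched. In the first case $\max G'<\min B\le\max F$. In the second case $\max G'<\min F'\le\max F$. In both cases (4) gives $\min G'\le\min F$, so $G$ lies to the left of $F$. This proves Claim 3.

*Weights.* We first give each arc $e$ a number $u(e)$.

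- If exactly one arc leaves $A$, it is the *main arc* of $A$, and it gets $u=\frac14$.
- If two arcs leave $A$, the main arc is the one whose head has the smaller level, with ties broken arbitrarily. It gets $u=\frac12$, and the other arc gets $u=0$.

Let $U(B)\le1$ be the sum of $u(e)$ over the arcs entering $B$.

For a main arc $e=(A\to B)$, let $\rho(e)$ be the largest $\tau\in(0,\lambda(B)]$ at which $A$ is alone. Put $\rho(e)=0$ if there is no such $\tau$. If $\rho(e)>0$, we call one of the pieces of $A$ at $\rho(e)$ the *spare* of $A$. If only one arc leaves $A$, the spare is the piece on the side of $e$. If two arcs leave $A$, it is the piece on the side opposite to $e$.

The weights are as follows. A member that plays several roles receives the sum of the corresponding weights.

| Role | Weight |
|---|---|
| a cell that is not pinched | $1$ |
| a pinched cell $B$ | $1-U(B)$ |
| the arm of an arc $e$ | $\frac14+u(e)$ |
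| an arm of $A$ on a side where an arc $e$ enters $A$ | $\frac12-u(e)$ |
| any other arm | $\frac12$ |
| the spare of a cell with main arc $e$ | $u(e)$ |

Three properties follow directly from these definitions.

- (i) The two arms of a marked cell $A$ have total weight $1-U(A)$.
- (ii) On each side of a marked cell, the arm and the spare (if it is on that side) have total weight at most $\frac34$.
- (iii) If the spare of $A$ is on the side of the neighbour $B$, then $A\to B$ is an arc. Moreover, the spare is a piece of $A$ at some positive $\tau\le\lambda(B)$ at which $A$ is alone.

Property (iii) uses the choice of the main arc by the smaller level.

*Claim 4.* The integral of $\nu$ is at most the sum, over all members, of weight times mass.

At a given $\tau$, let an active cell count $1$ if it is alone and $\frac12$ otherwise. Every chain contains either a cell that is alone or at least two active cells. So the total count is at least the number of chains.

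Let $e=(A\to B)$ be a main arc. For $\rho(e)<\tau\le\lambda(B)$, the cell $A$ is active by (6), but it is not alone. It then counts $\frac12\le1-u(e)$. Each cell is the tail of at most one main arc, so integrating (5) gives

$$\int_0^\infty\nu\ \le\ \sum_{\text{cells }B}x(B)+\sum_{B\text{ marked}}\lambda(B)-\sum_{e=(A\to B)\text{ main}}u(e)\bigl(\lambda(B)-\rho(e)\bigr).$$

We collect the terms $u(e)\lambda(B)$ by their head $B$. The right-hand side becomes

$$\sum_{B\text{ not pinched}}x(B)+\sum_{B\text{ pinched}}(1-U(B))\,x(B)+\sum_{B\text{ marked}}(1-U(B))\,\lambda(B)+\sum_{e\text{ main}}u(e)\rho(e).$$

Each arm of $B$ has mass at least $\lambda(B)$, and the spare belonging to $e$ has mass at least $\rho(e)$. Together with (i), this proves Claim 4.

*Claim 5.* Every point $c$ is covered by total weight at most $\frac74$.

The arms and the spare of a cell $A$ all meet $A$. Since $\mathcal F$ is proper, they do not extend beyond a neighbour of $A$. If $c$ lies in no cell, it is therefore covered only from the facing sides of the nearest cells to its left and right. By (ii), the total is at most $\frac32$.

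Now let $c$ lie in a cell $B$. It can be covered only by $B$ itself, by the arms and the spare of $B$, by the arms of arcs entering $B$, and by spares of neighbours that face $B$. We distinguish three cases.

*Case 1: $B$ is neither marked nor pinched.* Since $\lambda(B)=0$, no spare faces $B$, by (iii). The arms of entering arcs are disjoint. So the total is at most $1+\frac34$.

*Case 2: $B$ is pinched.* Let $F$ and $F'$ be the arms entering from the left and from the right. Together, $B$, $F$ and $F'$ have weight $(1-U(B))+(\frac12+U(B))=\frac32$. This bounds the total if $c$ lies in no spare.

Suppose instead that $c$ lies in a spare, say that of the left neighbour. By (iii) and Claim 3(b), we have $c<\min F'\le\max F$. By the mirror image of Claim 3(b), a spare facing $B$ from the right begins after $\max F$. So nothing from the right neighbour covers $c$. By (ii), the total is at most $1+\frac34$.

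*Case 3: $B$ is marked.* By (iii) and Claim 3(a), no spare of a neighbour meets $B$.

Suppose first that $c$ lies in the arm $F$ of an entering arc $e$, say from the left neighbour $A$. By (6), $A$ is active whenever $B$ is alone. So by Claim 1, the right piece of $B$ at any such moment misses $F$. This applies to the right arm of $B$. It also applies to the spare of $B$, if there is one: no arc leaves $B$ to the left, so the spare is a right piece by (iii). The arm of an arc entering from the right misses $F$ too, because $B$ is not pinched. The total is therefore at most

$$1+\bigl(\tfrac14+u(e)\bigr)+\bigl(\tfrac12-u(e)\bigr)=\tfrac74.$$

Suppose finally that $c$ lies in no arm of an entering arc. The two arms of $B$ are disjoint. If at most one arc leaves $B$, the total is at most $1+\frac12+\frac14$. If two arcs leave $B$, the arm of the main arc is disjoint from the spare, by Claim 3(c). The total is then at most $1+\max\{\frac34,\ \frac14+\frac12\}$.

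This proves Claim 5 and Lemma 3.2. □

*Remark 3.1.* Lemma 3.2 also gives a randomized $\frac{7d}8$-approximation algorithm for stabbing translates of a box in $\mathbb R^d$, $d\ge2$, with few coordinate hyperplanes. Draw $\xi$ uniformly from $[0,1]$. Group the axes into pairs with values $(\xi,1-\xi)$. If $d$ is odd, use one triple $(\xi,\xi',\frac32-\xi-\xi')$, where $\xi'=(\xi+\frac12)\bmod1$. After multiplication by $\frac2d$, these $d$ thresholds sum to one, and each is uniform on $[0,\frac2d]$. Assign each box to an axis on which its LP value reaches the threshold, and solve each axis optimally. The expected cost is at most $\frac d2\cdot\frac74LP$.

## 3.2 Tightness.

**Theorem 3.3.** *For every instance $\mathcal I$ of CRSP, SWEEP returns a solution of value at most $\gamma\,LP(\mathcal I)$. For every $\varepsilon>0$, approximating CRSP within $\gamma-\varepsilon$ is NP-hard, also for unit squares with all axis-parallel lines allowed.*

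**Proof.** Index the rectangles as in Step 2. We build an instance $\mathcal I^+$ on the same grid. For each pair $(i,k)$ with $y^{\rm lp}(C_i)+z^{\rm lp}(R_k)\ge1$, it contains the rectangle with the horizontal projection of rectangle $i$ and the vertical projection of rectangle $k$. This is an instance of CRSP, and $(y^{\rm lp},z^{\rm lp})$ is feasible for its LP-relaxation. Hence $OPT(\mathcal I^+)\le\gamma\,LP(\mathcal I)$.

Take an optimal solution of $\mathcal I^+$. Let $j$ be the largest index such that its columns hit all of $C_1,\dots,C_j$. For every $k>j$,

$$y^{\rm lp}(C_{j+1})+z^{\rm lp}(R_k)\ge y^{\rm lp}(C_k)+z^{\rm lp}(R_k)\ge1.$$

So the rectangle of the pair $(j+1,k)$ belongs to $\mathcal I^+$. No selected column stabs it, and therefore a selected row hits $R_k$. Thus iteration $j$ of *SWEEP* uses at most $OPT(\mathcal I^+)$ lines.

For the second statement, take an instance with $OPT/LP$ close to $\gamma$, and apply Lemmas 2.1 and 2.2. □

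**Theorem 3.4.** *The integrality gap of CRSP satisfies $\frac53\le\gamma\le\frac74$.*

**Proof.** The upper bound is Theorem 3.1. For the lower bound, take $4N$ columns and $4N$ rows. Let the vector $x$ consist of $N$ repetitions of

$$\tfrac15,\ \tfrac25,\ \tfrac25,\ \tfrac15.$$

Let $\mathcal F$ be the family of all intervals in $[1:4N]$ with one or two elements. It is proper. The instance has a rectangle with column interval $I$ and row interval $J$ for all $I,J\in\mathcal F$ with $x(I)+x(J)\ge1$. The solution $y=z=x$ shows that $LP\le\frac{12N}5$.

For each $k\in[1:4]$, there are at least $(5-k)N-1$ disjoint members of mass at least $\frac k5$:

- for $k=1$, the $4N$ single points;
- for $k=2$, the $2N$ points of mass $\frac25$ and the $N-1$ pairs of mass $\frac25$;
- for $k=3$, the $2N$ pairs of mass $\frac35$;
- for $k=4$, the $N$ pairs of mass $\frac45$.

Consider a feasible integral solution. Let $\frac a5$ be the largest mass of a member containing no selected column, with $a=0$ if there is no such member. Define $b$ in the same way for the rows. Both numbers are at most 4. If $a+b\ge5$, then both members exist and form an unstabbed rectangle of the instance. So $a+b\le4$.

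The selected columns hit all members of mass at least $\frac{a+1}5$, so there are at least $(4-a)N-1$ of them. Likewise, at least $(4-b)N-1$ rows are selected. Hence $OPT\ge4N-2$. By Lemma 2.1,

$$\gamma\ge\frac{4N-2}{12N/5},$$

and this tends to $\frac53$ as $N$ grows. □

# 4 Algorithm *STAB* on Intervals of Equal Length.

The algorithm *STAB* of [6] solves the LP-relaxation and sorts the rows so that $z_1^{\rm lp}\ge\dots\ge z_m^{\rm lp}$. For each $j\in[0:m]$, it selects the first $j$ rows and stabs the remaining rectangles with a smallest set of columns. It returns the best solution found.

## 4.1 An approximation result.

Lemma 3.2 takes the ratio of *STAB* below $\frac e{e-1}\approx1.582$ for every common length of the intervals.

**Theorem 4.1.** *Let $\theta=\frac34e^{-3/4}$. For every instance $\mathcal I$ of CISP, STAB returns a solution of value at most $\frac1{1-\theta}LP(\mathcal I)\le1.549\,LP(\mathcal I)$.*

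**Proof.** Let $\nu$ and $M$ be as in Lemma 3.2 for the $C_i$ with masses $y^{\rm lp}$. We claim that

$$\int_\theta^1\nu(\tau)\,d\tau\le M. \tag{7}$$

The function $\nu$ is nonincreasing. If $\theta\nu(\theta)\ge\frac34M$, then $\int_0^\theta\nu\ge\frac34M$, and (7) follows from Lemma 3.2. Otherwise $\nu(\tau)\le\min\{\frac{3M}{4\theta},\frac M\tau\}$ for all $\tau\ge\theta$. Splitting the integral at $\frac{4\theta}3$ bounds it by $\frac M4+M\ln\frac3{4\theta}=M$.

Draw $\tau$ uniformly from $[\theta,1]$, and consider the iteration that selects the rows with $z^{\rm lp}_r>1-\tau$. Row $r$ is selected with probability at most $z_r^{\rm lp}/(1-\theta)$. Every remaining rectangle has $y^{\rm lp}(C_i)\ge\tau$, so $\nu(\tau)$ columns suffice. By (7), the expected number of columns is at most $M/(1-\theta)$. Adding the two bounds proves the theorem. □

## 4.2 Tightness.

**Theorem 4.2.** *For every instance $\mathcal I$ of CISP, STAB returns a solution of value at most $\gamma'LP(\mathcal I)$. Moreover, $\frac{36}{25}\le\gamma'\le1.549$, and approximating CISP within $\gamma'-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

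**Proof.** Form $\mathcal I^+$ by placing the horizontal projection of rectangle $i$ on row $r$ whenever $y^{\rm lp}(C_i)+z_r^{\rm lp}\ge1$. As before, $OPT(\mathcal I^+)\le\gamma'LP(\mathcal I)$.

In an optimal solution of $\mathcal I^+$, let $j$ be the largest index such that the first $j$ rows in the sorted order are selected. Every rectangle of $\mathcal I$ on a later row has a copy on row $j+1$, so a selected column stabs it. Hence iteration $j$ of *STAB* uses at most $OPT(\mathcal I^+)$ lines.

The upper bound on $\gamma'$ is Theorem 4.1. For the lower bound we modify the gap instances of [6] so that they become proper. Take 72 columns and 12 rows. Let $a_j$ be the least element of $\{6,8,9,12\}$ that is at least $j$. Row $j$ carries the partition of the columns into $a_j$ equal intervals.

For any $a<b$ in $\{6,8,9,12\}$, the number $p=a/(b-a)$ is an integer. So the partitions into $a$ and $b$ parts consist of common blocks, each cut into $p$ and $p+1$ equal parts respectively. Scale a block to $[0,1]$. The finer part $[\frac i{p+1},\frac{i+1}{p+1}]$ contains the cut $\frac ip$ of the coarser partition, possibly as an endpoint. Therefore no interval extends beyond another on both sides, and the instance is proper.

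The solution $y_c=\frac1{12}$, $z_j=1-\frac6{a_j}$ is feasible for the LP-relaxation. Its value is

$$6+2\cdot\tfrac14+\tfrac13+3\cdot\tfrac12=\tfrac{25}3.$$

An integral solution either selects all 12 rows, or has a last unselected row $j$. In the second case it uses at least $(12-j)+a_j\ge12$ lines. By Lemma 2.1, $\gamma'\ge12/\frac{25}3=\frac{36}{25}$.

The hardness statement follows from Lemmas 2.1 and 2.2. □

# 5 Conclusion

We studied two stabbing problems for congruent objects, with unit weights and demands. In both, trying all thresholds on the LP solution attains the integrality gap. Given the Unique Games theorem, no polynomial-time algorithm has a smaller constant ratio unless P = NP. The gap lies between $\frac53$ and $\frac74$ for unit squares, and between $\frac{36}{25}$ and 1.549 for equally long horizontal segments. We have not determined either constant exactly. The proof of Lemma 3.2 counts disjoint intervals, and it does not cover weighted lines or larger demands.

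# 6 Appendix.

We derive Lemma 2.2. The argument is the one that [2, Section 5] applies to its own gap instances; we check that it applies to any standard instance. We use Theorem 9 and Lemma 11 of [2], which build on [7] and [8]. For a seed with two variables, they give the following statement.

**Theorem 6.1** ([2]). *Let $\Sigma$ be a finite set of labels with nonnegative rational costs and a distinguished label Top. Let $Q_1,\dots,Q_n\subseteq\Sigma^2$ each contain all pairs in which Top occurs. Let $K$ be the least total cost of a pair that lies in every $Q_i$.*

*Let $\mu,\mu'$ be rational distributions on $\Sigma$ whose expected costs sum to $L$, where $0<L<K$. Suppose that each $Q_i$ carries a rational distribution with marginals $\mu,\mu'$ and with connected support, two pairs being adjacent if they differ in exactly one coordinate.*

*Then, for every $\varepsilon>0$, the following problem is NP-hard to approximate within $K/L-\varepsilon$. Given disjoint sets $V,V'$ and triples $(v,v',i)\in V\times V'\times[1:n]$, label $V\cup V'$ at least total cost so that, for every triple, the labels of $v$ and $v'$ form a pair in $Q_i$.*

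**Proof of Lemma 2.2.** Let the columns and the rows of $\mathcal I$ both have coordinates $[1:N]$. A label is a subset of $[1:N]$, its cost is its size, and Top is $[1:N]$. Let $Q_i$ consist of the pairs $(S,S')$ such that $S$ meets $C_i$ or $S'$ meets $R_i$. Then $K=OPT(\mathcal I)$.

Let $(y,z)$ be a rational optimal LP solution. Its entries are at most one. Put $Y_c=y([1:c])$ and $Y_0=0$. For $\xi\in\mathbb R/\mathbb Z$, let $S(\xi)$ consist of the columns $c$ for which $(Y_{c-1},Y_c]$ meets $\xi+\mathbb Z$. Define $S'(\xi)$ from $z$ in the same way. For uniform $\xi$, the expected sizes of these two sets sum to $LP(\mathcal I)$.

The values of $\xi$ for which $S(\xi)$ meets $C_i$ form a circular arc of length $\min\{1,y(C_i)\}$. Those for which $S'(\xi)$ meets $R_i$ form a circular arc of length $\min\{1,z(R_i)\}$. By (2), these lengths sum to at least one. So there is a rational shift $\sigma_i$ such that $(S(\xi),S'(\xi+\sigma_i))\in Q_i$ for all $\xi$. The marginals of this random pair do not depend on $i$.

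Now replace each of the two labels by Top, independently, with a small rational probability $\delta>0$. The pair stays in $Q_i$, and its marginals still do not depend on $i$. The support is connected, because every pair $(S,S')$ in it is joined to $(\mathrm{Top},\mathrm{Top})$ through $(\mathrm{Top},S')$. So Theorem 6.1 applies with $L\le LP(\mathcal I)+2\delta N$.

Finally, take an instance of the labelling problem, and number both $V$ and $V'$ by $0,1,2,\dots$. For each triple $(v,v',i)$, draw rectangle $i$ translated by $(vN,v'N)$. This gives a standard instance. Each element of $V$ has its own block of $N$ columns, and each element of $V'$ has its own block of $N$ rows. Feasible labellings correspond to stabbing sets of lines in these blocks, and the cost of a labelling is the number of lines. Taking $\delta$ small enough proves the lemma. □
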